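# Exact Stability Conditions for Cohesive Networks with Delayed Self Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed self reinforcement (DSR) keeps a network cohesive when its delay is short. However, the original stability conditions fail as the delay and the filter lag vanish, unless the agents are first order and the Laplacian spectrum is real. This article replaces them with a necessary and sufficient condition. It holds for every rooted digraph, relative degree $r$, gain, delay and response rate, and for every stable rational filter with unit static gain. Three further results are obtained. (i) With an all-pole filter, and a network that is stable without the DSR term, the destabilizing response rates form finitely many explicit intervals. (ii) With a first-order filter or none, the first loss of stability is found from one scalar equation per eigenvalue, apart from a boundary case. Without a filter, short delays are stable whenever the gain times the largest in-degree is at most $3r/(3r-1)$, and this constant is optimal. (iii) Without a filter, and with a small gain and a slow response rate, stability and a cohesion bound extend to jointly connected, time-varying digraphs.

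## 1. Introduction

This work seeks the exact limits within which a multi-agent network can use delayed self reinforcement (DSR). Devasia [1] introduced this form of DSR so that agents move together during a transition, even if few of them sense the desired response. Ideal cohesion requires the highest derivatives of the neighbors' outputs, and DSR substitutes delayed differences for them. The network then obeys a delay differential equation (DDE), which may be unstable.

Theorems 1 and 2 of [1] give sufficient stability conditions for first-order and higher-order agents. Both require a large DSR gain. Except for first-order agents with a real Laplacian spectrum, both also exclude the limit in which the differences become accurate. Later work treats sensing and communication delays [2], and gives exact Jury-type conditions for a discrete-time version with first-order agents [3]. A related discrete-time tracking law appears in [4].

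More is known about first-order agents without a filter. Each mode is then a scalar DDE with complex coefficients, for which exact criteria are available [5,6]. Moreover, the curve $\operatorname{Re}v=\operatorname{Im}v\cot(\operatorname{Im}v)$ is known to govern destabilization by a first difference with a small step [7]; see also [8], and [9] for sampled control. These first-order facts are not claimed as new. Higher-order or filtered agents fall outside those criteria. General procedures such as [10,11] can test individual delay systems, but they do not by themselves give conditions valid across orders and graphs.

The main contribution is an exact condition for all orders (Theorem 1), together with a formula for the stability margin when the filter is at most first order (Theorem 2). For unfiltered DSR, these yield the optimal degree-based gain bound and, for $r\ge2$ and poorly conditioned networks, the best margin up to an absolute factor. Theorem 3 gives a sufficient condition for jointly connected networks, a case left as future work in [1]. The general tools are classical: the argument principle as used in D-decomposition, the monotone phase of Hurwitz polynomials, and contraction over connectivity intervals as in [12].

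## 2. Cohesive-stability problem

### 2.1 Graph-based DSR dynamics

Consider agents $1,\dots,n$ and a source node $0$. The edge from $k$ to $i$ has weight $w_{ik}\ge0$. The pinned Laplacian $K$ has off-diagonal entries $-w_{ik}$ and diagonal entries $l_{ii}=\sum_{k\ne i}w_{ik}$, where the sum includes the source. With $B_i=w_{i0}$, one has $K\mathbf 1=B$. Let $d=\max_i l_{ii}$.

**Assumption 1 (Rooted graph).** Every agent can be reached from the source along a directed path.

This assumption applies everywhere except in Section 4.5. It implies that the eigenvalues $\lambda_i$ of $K$ have positive real parts [1].

For agents of relative degree $r\ge1$, the outputs $Z$ under the DSR law of [1] satisfy

$$Z^{(r)}=-\beta K\sum_{k=0}^{r-1}\binom rk\alpha^{r-k}Z^{(k)}+\beta Bz_s^*+(I-\beta K)\hat Z^{(r)},\tag{1}$$

$$\hat Z^{(r)}(s)=s^rh(s)Z(s),\qquad h(s)=\Big[f(s)\frac{1-e^{-\tau s}}{\tau s}\Big]^r.\tag{2}$$

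Here $\alpha>0$ is the response rate, $\beta>0$ the gain, $\tau>0$ the delay, and $z_s^*$ the command. As in [1], the agents may have different stable internal dynamics, which do not enter (1).

**Assumption 2 (Filter).** The filter $f$ is real, rational, proper and stable, with $f(0)=1$.

The choice $f=1$ is allowed. With $r=1$ it gives the system in Theorem 1 of [1].

### 2.2 Quantifying cohesion

Let $z^\circ$ be the solution, from rest, of $(d/dt+\alpha)^rz^\circ=z_s^*$. Each agent would have this response if it sensed the source directly. Loss of cohesion is measured by $E=Z-z^\circ\mathbf 1$.

### 2.3 Problem: find all stable parameters

The results of [1] assume $\beta\operatorname{Re}\lambda_i>1$ for all $i$. Its two theorems then require, respectively,

$$|\beta\lambda_i-1|-(\beta\operatorname{Re}\lambda_i-1)<\alpha\tau\beta\operatorname{Re}\lambda_i,\qquad \sup_{\operatorname{Re}s\ge0}|f(s)(1-e^{-\tau s})|<\epsilon_\lambda^{1/r}\alpha\tau,\tag{3}$$

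where $\epsilon_\lambda$ does not depend on $\alpha$, $\tau$ or $f$.

The first inequality fails as $\tau\to0$ if $\lambda_i$ is not real. For $f=1/(1+\kappa s)$, evaluating the second at $s=j/\max(\tau,\kappa)$ shows that it needs $\alpha\max(\tau,\kappa)>\frac23\epsilon_\lambda^{-1/r}$. The problem is to remove the restriction on $\beta$ and to replace (3) by an exact condition.

## 3. Proposed approach

### 3.1 Reduction to modes

Call each number $\mu=\beta\lambda_i$ a *mode*, and define

$$\chi_\mu(s)=\mu(s+\alpha)^r+(1-\mu)s^r\,(1-h(s)).\tag{4}$$

A mode is *stable* if $\chi_\mu$ has no zero in $\operatorname{Re}s\ge0$, and *unstable* otherwise.

**Lemma 1 (Modal test [1]).** The network (1) is exponentially stable if and only if all its modes are stable.

**Proof.** With the filter states included, (1) is a retarded DDE. Such a DDE is exponentially stable exactly when it has no characteristic root in $\operatorname{Re}s\ge0$ [13]. Triangularizing $K$ factors the characteristic function into the functions (4) and Hurwitz filter denominators. ∎

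The mode $\mu=1$ is always stable. For $\mu\ne1$, write $\nu=\mu/(\mu-1)$. Note that $\chi_\mu(0)\neq0$, and that $\chi_\mu(s)/s^r\to1$ as $|s|\to\infty$ in $\operatorname{Re}s\ge0$.

### 3.2 Frequency bands independent of the response rate

Taking an $r$th root separates $\alpha$ from the other parameters. Let $p(\omega)=1-h(j\omega)$. This function has finitely many real zeros, one of which is $\omega=0$. Choosing branches between the zeros gives a continuous function $q$ with

$$q^r=p,\qquad q(\pm\infty)=1,\qquad q(-\omega)=\overline{q(\omega)}.$$

If $|f(j\omega)|\le1$, then $q$ is the principal root.

For each of the $r$ solutions $c$ of $c^r=1/\nu$, none of which equals $1$, define real functions by

$$x_c(\omega)+jy_c(\omega)=c\,q(\omega),\qquad \eta_c(\omega)=y_c(\omega)+\frac{\alpha}{\omega},\qquad \eta_c(\pm\infty)=\operatorname{Im}c.\tag{5}$$

A *band* is a connected component of $\{\omega\in\mathbb R:x_c(\omega)\ge1\}$. Its ends $\omega^-\le\omega^+$ may be infinite. The bands do not depend on $\alpha$ and avoid a neighborhood of $0$. By analyticity, only finitely many meet any bounded interval.

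## 4. Stability analysis

### 4.1 Exact condition for DSR stability

**Theorem 1 (Exact stability).** Let Assumptions 1 and 2 hold, and let $r\ge1$ and $\alpha,\beta,\tau>0$ be arbitrary.

**(a)** The network (1) is exponentially stable if and only if every mode $\mu\ne1$ meets two conditions. First, $\eta_c(\omega)\ne0$ at each real $\omega$ with $x_c(\omega)=1$, for every $c$. Second,

$$N_\mu:=\frac12\sum_c\sum_{\text{bands}}\big[\operatorname{sgn}\eta_c(\omega^-)-\operatorname{sgn}\eta_c(\omega^+)\big]=0,\tag{6}$$

where $\operatorname{sgn}0=0$. Under the first condition, the sum has finitely many nonzero terms and counts the zeros of $\chi_\mu$ in $\operatorname{Re}s>0$.

**(b)** Suppose also that $1/f$ is a polynomial, and that

$$\operatorname{Re}c<1\quad\text{for every mode }\mu\neq1\text{ and every }c.\tag{7}$$

Then there are finitely many bands, all bounded. The network is exponentially stable if and only if $\alpha$ lies in none of the *windows*

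$$-\omega^-y_c(\omega^-)\ \le\ \alpha\ \le\ -\omega^+y_c(\omega^+),\tag{8}$$

taken over all modes $\mu\ne1$, all $c$, and all bands in $\omega>0$.

**Proof.** (a) On the imaginary axis, (4) factors as

$$\chi_\mu(j\omega)=\mu\prod_cF_c(\omega),\qquad F_c(\omega)=j\omega+\alpha-j\omega c\,q(\omega).$$

For $\omega\ne0$, one has $F_c=-j\omega\Gamma_c$, where $\Gamma_c=(x_c-1)+j\eta_c$. Thus the first condition says exactly that $\chi_\mu$ has no imaginary zero.

Assume this condition. By the argument principle, the number of zeros in $\operatorname{Re}s>0$ is

$$\sum_c\frac{\pi-\Delta_c}{2\pi},$$

where $\Delta_c$ is the change in $\arg F_c$ over the real line. Since $F_c(0)=\alpha\ne0$, this change is the sum of the changes in $\arg\Gamma_c$ over the two open half-lines.

At both infinities, $\Gamma_c\to c-1\ne0$. Close the curve by replacing its part over $|\omega|<\varepsilon$ with the segment from $\Gamma_c(-\varepsilon)$ to $\Gamma_c(\varepsilon)$. For small $\varepsilon$, the segment lies in the open left half-plane, and its change of argument tends to $-\pi$. Hence $(\pi-\Delta_c)/2\pi$ is the clockwise winding number of the closed curve about the origin.

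This number is the net count of downward crossings of the positive real axis, which can occur only within bands. A bounded band is an excursion in the closed right half-plane that starts and ends on the imaginary axis. Its contribution is therefore its term in (6). The behavior at infinity has three cases:

- If $\operatorname{Re}c<1$, there are finitely many bands, all bounded.
- If $\operatorname{Re}c>1$, there are finitely many bands. The two unbounded ones form a single excursion, and their terms at infinity cancel.
- If $\operatorname{Re}c=1$, then $\operatorname{Im}c\ne0$, so all sufficiently distant bands contribute zero. An unbounded band again has both ends on the imaginary axis.

This proves the count, and (a) follows from Lemma 1.

(b) It is shown first that the terms of (6) cannot cancel. On a band, let $\xi=c\,q(\omega)$. Then

$$h(j\omega)=1-\nu\xi^r=-\nu\prod_{c'}(\xi-c'),$$

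where $c'$ runs over the $r$th roots of $1/\nu$. By (7), every factor has positive real part. Hence $h\neq0$ on the band, and $\Theta=\sum_{c'}\operatorname{Arg}(\xi-c')$ is a continuous argument of $-h/\nu$.

The phase of the Hurwitz polynomial $1/f$ is nondecreasing along the imaginary axis. Therefore, by (2), $\Theta$ is strictly decreasing in $\omega$. On the other hand, wherever $x_c=1$,

$$\Theta=\sum_{c'}\arctan\frac{y_c-\operatorname{Im}c'}{1-\operatorname{Re}c'},$$

which is strictly increasing in $y_c$. So $y_c$, and hence $\eta_c$, decreases strictly along the points of a band at which $x_c=1$.

Consequently, all terms of (6) are nonnegative. Moreover, a band gives an imaginary zero or a positive term exactly when

$$\eta_c(\omega^-)\ge0\ge\eta_c(\omega^+).$$

For a band in $\omega>0$, this is (8). Bands in $\omega<0$ repeat the conditions of the conjugate mode, because $\Gamma_{\bar c}(\omega)=\overline{\Gamma_c(-\omega)}$. ∎

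**Remark 1 (Scope of the window condition).** Without the term $\hat Z^{(r)}$, the modal polynomial is $\mu\prod_c((1-c)s+\alpha)$. Thus (7) means that the network is stable without that term. It always holds for $r=1$. For any $r$, it holds if $\beta\operatorname{Re}\lambda_i\ge1/2$ for all $i$, since then $|c|\le1$. Hence part (b) covers all gains allowed in [1], and the filter used there.

### 4.2 Exact margin for short delays

In this subsection, $f(s)=1/(1+\kappa s)$ with $\kappa\ge0$. It is shown that the first loss of stability is decided by the phase lags $\theta\in[0,\pi]$ alone. Condition (7) is not needed.

With $\operatorname{sinc}x=\sin x/x$, define $\omega_\theta$ and $U(\theta)$ by

$$\theta=r\Big(\frac{\omega_\theta\tau}{2}+\arctan\kappa\omega_\theta\Big),\qquad U(\theta)=\Big[\frac{\operatorname{sinc}(\omega_\theta\tau/2)}{\sqrt{1+\kappa^2\omega_\theta^2}}\Big]^r.$$

Let $P(\theta)=p(\omega_\theta)=1-U(\theta)e^{-j\theta}$ and $\varphi(\theta)=\operatorname{Arg}P(\theta)$. Without a filter, $\omega_\theta=2\theta/(r\tau)$ and $U(\theta)=\operatorname{sinc}^r(\theta/r)$.

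**Lemma 2 (Shape of the frequency response).**

(a) $U$ is strictly decreasing and $U(\theta)\ge\cos\theta$. If $r\geq2$, then $U(\pi)\ge\cos^r(\pi/r)$. On $(0,\pi]$, $\varphi$ decreases strictly from the limit $\pi/2$ to $0$.

(b) If $\omega>\omega_\pi$, then either $|h(j\omega)|\le U(\pi)$, or $h(j\omega)=\rho e^{-j\theta}$ with $0\le\theta\le\pi$ and $0\le\rho\le U(\theta)$.

(c) All values $p(\omega)$ lie in the set

$$\begin{aligned}\mathcal D&=\{1-\rho e^{-j\theta}:|\theta|\le\pi,\ 0\le\rho\le U(|\theta|)\}\\&=\{tP(\theta),\ t\overline{P(\theta)}:0\le t\le1,\ 0<\theta\le\pi\}.\end{aligned}\tag{9}$$

**Proof.** (a) The definition gives $U'<0$ on $(0,\pi)$. For $x,y\ge0$ with $x+y\le\pi/2$, one has $\operatorname{sinc}x\ge\cos x$ and $\cos x\cos y\ge\cos(x+y)$. Hence $U(\theta)\ge\cos^r(\theta/r)$ when $\theta/r\le\pi/2$, and $\cos^r(\theta/r)\ge\cos\theta$ when $\theta\le\pi/2$. Both lower bounds follow. Finally, $P(\theta)\sim j\theta$ as $\theta\to0$, and

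$$|P|^2\varphi'=U'\sin\theta+U(\cos\theta-U)<0\qquad(0<\theta<\pi).$$

(b) If $r\ge2$, then $\omega_\pi\tau/2\le\pi/2$. Beyond $\omega_\pi$, neither $|\operatorname{sinc}(\omega\tau/2)|$ nor $|f(j\omega)|$ exceeds its value at $\omega_\pi$. So the first alternative holds.

For $r=1$, let $x=\omega\tau/2$, let $x'\in[0,\pi)$ be its remainder modulo $\pi$, and let $\phi=\arctan\kappa\omega$. Then $h=\rho e^{-j\theta}$ with $\theta=x'+\phi$ and $\rho=\sin x'\cos\phi/x$. If $\kappa=0$, this gives $\rho\le U(\theta)$. If $\kappa>0$, then

$$\rho=\frac{2\kappa}{\tau}\cos^2\phi\,(\sin\theta\cot\phi-\cos\theta).$$

For $\theta\le\pi$, the same formula with the smaller angle $\arctan\kappa\omega_\theta$ gives $U(\theta)$. Both factors are nonnegative and do not decrease when $\phi$ is reduced, so $\rho\le U(\theta)$. For $\pi<\theta<3\pi/2$, the last factor is at most $1$, so $\rho\le(2\kappa/\tau)\cos^2\phi\le U(\pi)$.

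(c) By (a), $P$ and $\bar P$ together trace a Jordan curve. Each set in (9) is compact, has interior points, contains this curve, and has its boundary on the curve. So both equal the closed region that the curve encloses. The inclusion follows from (b) and conjugation. ∎

Define the *margin* $\alpha^*(\mu)$ as the infimum of the rates $\alpha>0$ at which the mode is unstable, with $\inf\emptyset=\infty$. Also define, for $\mu\neq1$,

$$\sigma(\mu)=|1-\mu|\,U\big(|\operatorname{Arg}(1-\mu)|\big),\qquad \gamma=|\operatorname{Arg}\nu|,\qquad \psi(\theta)=\frac{\gamma-\varphi(\theta)}{r},$$

and set $\sigma(1)=0$. Since $1-\nu=1/(1-\mu)$, the inequality $\sigma(\mu)<1$ is equivalent to $\nu\notin\mathcal D$.

**Theorem 2 (Exact margin).** Let $f=1/(1+\kappa s)$ with $\kappa\ge0$, and let $\mu\ne1$ be a mode.

**(a)** If $\sigma(\mu)>1$, the mode is unstable for all sufficiently small $\alpha$.

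**(b)** If $\sigma(\mu)<1$, then

$$\alpha^*(\mu)=\omega_{\theta^*}\tan\psi(\theta^*)>0,\tag{10}$$

where $\theta^*$ is the smallest $\theta\in(0,\pi]$ that satisfies

$$|P(\theta)|\cos^r\psi(\theta)=|\nu|,\qquad 0<\psi(\theta)<\pi/2.\tag{11}$$

If (11) has no solution, the mode is stable for every $\alpha>0$.

**Proof.** *Step 1: the limit $\alpha\to0$.* Put $\vartheta=\operatorname{Arg}(1-\mu)$. Follow the solutions of $h(s)=\rho e^{-j\vartheta}$ in $\operatorname{Re}s\ge0$ as $\rho$ decreases from infinity to $1/|1-\mu|$. There are none for $\rho>1$, and they stay bounded because $h\to0$ at infinity.

At an imaginary solution,

$$\operatorname{Re}\frac{h'}{h}=\frac{d}{d\omega}\arg h(j\omega)<0.$$

So the solution is simple and $\operatorname{Re}(ds/d\rho)<0$. Solutions can therefore enter the right half-plane but cannot leave it. By Lemma 2(c), the first entry occurs at $\rho=U(|\vartheta|)$, and there is no entry if this value is zero. Hence $1-h(s)=\nu$ has a solution in $\operatorname{Re}s>0$ if $\sigma>1$, and has none in $\operatorname{Re}s\ge0$ if $\sigma<1$.

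*Step 2: small $\alpha$.* In $\operatorname{Re}s\ge0$, the zeros of $\chi_\mu$ are the solutions of $G_\alpha(s)=\nu$, where

$$G_\alpha(s)=\Big(\frac{s}{s+\alpha}\Big)^r(1-h(s)).$$

The function $h$ is the Laplace transform of a probability density with mean $rm$, where $m=\tau/2+\kappa$. So $|1-h(s)|\le rm|s|$. Also $|1-(s/(s+\alpha))^r|\le r\alpha/|s+\alpha|$. Therefore,

$$|G_\alpha(s)|\le rm|s|,\qquad |G_\alpha(s)-(1-h(s))|\le r^2m\alpha\qquad(\operatorname{Re}s\ge0).\tag{12}$$

Rouché's theorem now gives (a).

If $\sigma<1$, then $|1-h-\nu|$ is bounded away from zero on $\operatorname{Re}s\ge0$, by Step 1 and because $\nu\neq1$. So the mode is stable for small $\alpha$. Its right-half-plane zeros vary continuously and remain bounded for bounded $\alpha$. Thus $\alpha^*$, if finite, is the least rate that gives an imaginary zero.

*Step 3: candidate crossings.* For $\omega>0$,

$$G_\alpha(j\omega)=p(\omega)\,e^{jr\psi_1}\cos^r\psi_1,\qquad \psi_1=\arctan(\alpha/\omega).\tag{13}$$

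Let $\mathcal I\subset(0,\pi]$ be the interval, possibly empty, on which $0<\psi<\pi/2$. On it, put

$$M(\theta)=|P(\theta)|\cos^r\psi(\theta),\qquad A(\theta)=\omega_\theta\tan\psi(\theta).$$

The function $A$ is increasing. By (13), each solution of (11) gives a zero at $j\omega_\theta$ or $-j\omega_\theta$ when $\alpha=A(\theta)$.

If $\gamma<\pi/2$, define $\theta_0$ by $\varphi(\theta_0)=\gamma$. Since $\nu\notin\mathcal D$,

$$|P(\theta_0)|<|\nu|.\tag{14}$$

At the left end of a nonempty $\mathcal I$, the function $M$ tends to $|P(\theta_0)|$ if $\gamma<\pi/2$, and to $0$ otherwise. Both limits are below $|\nu|$. By continuity,

$$\theta\in\mathcal I,\quad M(\theta)\ge|\nu|\quad\Longrightarrow\quad\theta^*\text{ exists and }A(\theta^*)\le A(\theta).\tag{15}$$

*Step 4: no other crossing occurs earlier.* Suppose that $G_\alpha(j\omega)\in\{\nu,\bar\nu\}$ for some $\alpha,\omega>0$. Let $\delta=\operatorname{Arg}p(\omega)$. By (9), $|\delta|<\pi/2$. Define $\theta_1$ by $\varphi(\theta_1)=|\delta|$. Then

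$$|p(\omega)|\le|P(\theta_1)|,\qquad \omega_{\theta_1}\le\omega,$$

with equality in both if $\omega\le\omega_\pi$. By (13), $\delta+r\psi_1\equiv\pm\gamma\pmod{2\pi}$, so $\gamma\le|\delta|+r\psi_1$.

If $\gamma>|\delta|$, then $0<\psi(\theta_1)\le\psi_1$. Hence $M(\theta_1)\ge|\nu|$ and $A(\theta_1)\le\alpha$, and (15) gives $A(\theta^*)\le\alpha$, as required.

It remains to exclude $\gamma\le|\delta|$, in which case $\theta_0\ge\theta_1$.

If $\delta<0$, then $\operatorname{Im}h(j\omega)>0$, so Lemma 2(b) gives $|1-p(\omega)|\le U(\pi)$. The point $|p(\omega)|e^{j\gamma}$ is no farther from $1$ than $p(\omega)$ is, and so lies in $\mathcal D$. Thus $|\nu|\le|p(\omega)|\le|P(\theta_0)|$, contradicting (14).

If $\delta\ge0$, then $\delta+r\psi_1>\gamma$, which forces $\delta+r\psi_1\ge2\pi-\gamma$. Hence $r\psi_1>\pi$ and $r\ge3$. With $U_k=U(\theta_k)$, Lemma 2(a) gives

$$\cos^r\psi_1\le\cos^r(\pi/r)\le U(\pi)\le U_0/U_1.$$

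The distance $|t-e^{-j\theta}|$ increases with $t\ge1$ and with $\theta\in[0,\pi]$. Therefore,

$$|\nu|\le U_0\,|U_1^{-1}-e^{-j\theta_1}|\le U_0\,|U_0^{-1}-e^{-j\theta_0}|=|P(\theta_0)|,$$

which again contradicts (14). ∎

The boundary case $\sigma(\mu)=1$ is not covered by Theorem 2, but Theorem 1 still applies to it.

### 4.3 Selection of the gain

For $f=1$, stability depends on $\alpha$ and $\tau$ only through $\alpha\tau$. The network is stable for $0<\alpha\tau<a^*(\beta)$, where

$$a^*(\beta)=\tau\min_i\alpha^*(\beta\lambda_i)$$

is independent of $\tau$ and is the largest number with this property. Thus $a^*/\alpha$ is the delay margin.

**Corollary 1 (Gains that admit short delays).** Let $f=1$. There is a threshold $\beta^*\in(0,\infty]$ such that, for all sufficiently small $\alpha\tau$, the network is stable if $\beta<\beta^*$ and unstable if $\beta>\beta^*$. When finite, $\beta^*$ is the unique positive solution of $\max_i\sigma(\beta\lambda_i)=1$. Every rooted digraph satisfies

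$$\beta^*d>\frac{3r}{3r-1},\tag{16}$$

and no larger constant holds for all rooted digraphs.

**Proof.** On $(0,\pi)$, the function $S=\operatorname{sinc}$ satisfies $S''=-S-2S'/x\ge-S$. Hence $U(\theta)=S^r(\theta/r)$ satisfies $U''+U\ge0$ on $(-\pi,\pi)$. The derivative of its periodic extension jumps upward at $\pi$. So the positively homogeneous function $v\mapsto|v|U(|\operatorname{Arg}v|)$ is convex on the plane.

It follows that $\max_i\sigma(\beta\lambda_i)$ is convex in $\beta$. At $\beta=0$ it equals $1$ and has right derivative $-\min_i\operatorname{Re}\lambda_i<0$. Theorem 2 gives the threshold property.

For (16), put $\varepsilon=1/(3r-1)$ and $\beta d=1+\varepsilon$. By Gershgorin's theorem, $v=1-\beta\lambda_i=\rho e^{j\theta}$ satisfies $|v+\varepsilon|\le1+\varepsilon$, that is,

$$(\rho-1)(\rho+1+2\varepsilon)\le2\varepsilon\rho(1-\cos\theta).$$

If $\rho\le1$, then $\sigma<1$ because $v\ne1$. If $\rho>1$, then

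$$\frac1\rho>1-\frac{1-\cos\theta}{3r}\ge\Big(\frac{2+\cos\theta}{3}\Big)^{1/r}\ge e^{-\theta^2/(6r)}\ge\operatorname{sinc}^r\frac\theta r .$$

The second inequality is concavity of the $r$th root. The third follows by integrating the Cusa–Huygens inequality $\sin t/(2+\cos t)\le t/3$ over $[0,|\theta|]$. The last follows from Euler's product for the sine. So again $\sigma<1$.

For optimality, take the directed ring $K=I-(1-\varepsilon')\Pi$, where $\Pi$ is the cyclic shift and each agent has source weight $\varepsilon'$. Here $d=1$. As $\varepsilon'\to0$, one mode tends to $\mu=\beta(1-e^{jt})$ with $t=2\pi/n$, and

$$\log\sigma(\mu)=\frac\beta2\Big(\beta-1-\frac{\beta}{3r}\Big)t^2+O(t^4).$$

If $\beta>3r/(3r-1)$, this is positive for large $n$. It stays positive for small $\varepsilon'>0$. ∎

**Corollary 2 (Real eigenvalues).** Let $f=1$. For $r=1$, every real mode is stable for all $\alpha,\tau>0$. For $r\ge2$, the same holds for real modes with

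$$\frac23\le\mu<1+\Big(\frac{\pi/r}{\sin(\pi/r)}\Big)^r,$$

and the upper limit cannot be increased.

**Proof.** For $0<\mu<1$, one has $\sigma=1-\mu<1$ and $\gamma=\pi$. If $r=1$, the interval $\mathcal I$ is empty. If $\mu\ge2/3$, then $|\nu|\ge2>M$. For $\mu>1$, one has $\gamma=0$, so $\mathcal I$ is empty, and $\sigma=(\mu-1)U(\pi)$. Apply Theorem 2. ∎

**Corollary 3 (Best margin over all gains).** Let $f=1$ and

$$\varrho=\big(\min_i\operatorname{Re}\lambda_i\big)\big(\min_i\operatorname{Re}\lambda_i^{-1}\big).$$

Then $\sup_\beta a^*(\beta)\ge\varrho/r^2$. If $r\ge2$ and $\varrho\le1/36$, then also $\sup_\beta a^*(\beta)\le131\,\varrho/r^2$.

**Proof.** At the gain $\beta_0=\min_i\operatorname{Re}\lambda_i^{-1}$, every mode satisfies $|1-\mu|^2\le1-\varrho$. Thus, for $\mu\ne1$ and $\operatorname{Re}s\ge0$,

$$|1-h(s)-\nu|\ge|1-\mu|^{-1}-1\ge\varrho/2.$$

By (12), the network is stable for $\alpha\tau<\varrho/r^2$.

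For the upper bound, suppose that $a^*(\beta)>0$. Then all modes have $\sigma\le1$. Write $1-\mu=\rho e^{j\theta}$ and $x=|\theta|/2\le\pi/2$. Concavity of $\log\operatorname{sinc}$ gives $U(|\theta|)\ge\operatorname{sinc}^2x$, so $\rho\le R:=\operatorname{sinc}^{-2}x$.

The function $\csc^2x-x^{-2}$ is increasing, so $R-1\le0.6x^2$. Also $R+3<5.5$. Hence

$$|Re^{j\theta}+1|^2-4=(R-1)(R+3)-4x^2\le0.$$

The disc $|v+1|\le2$ contains $0$ and $Re^{j\theta}$, and therefore contains $1-\mu$. So $|\mu-2|\le2$ for all modes, which means $\beta\le4\beta_0$.

By the Perron–Frobenius theorem applied to $dI-K$, the number $\min_i\operatorname{Re}\lambda_i$ is an eigenvalue of $K$. Its mode satisfies $0<\mu\le4\varrho\le1/9$. Thus $\sigma<1$, $\gamma=\pi$ and $|\nu|\le9\varrho/2\le1/8$.

Now take $\theta=\arcsin(4|\nu|)\le\min(\pi/6,\,6\pi\varrho)$. The bound $U\ge\cos\theta$ gives $\varphi\ge\pi/2-\theta$, so $0<r\psi\le2\pi/3$. Since $r\ge2$, it follows that $\cos^r\psi\ge1/4$ and $\tan\psi\le2\sqrt3/r$. As $|P|\ge\sin\theta$, one has $M(\theta)\ge|\nu|$. Then (15) gives

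$$a^*(\beta)\le\frac{2\theta}{r}\tan\psi\le\frac{24\sqrt3\,\pi\varrho}{r^2}<\frac{131\varrho}{r^2}.\qquad∎$$

**Remark 2 (Large networks).** For a real spectrum, $\varrho=\lambda_{\min}/\lambda_{\max}$. Corollary 3 is related to the scale fragility of high-order consensus without DSR [14]. Here stability is attainable on each rooted digraph, but for $r\ge2$ no gain keeps the margin from vanishing with $\varrho$.

### 4.4 Cohesiveness with short delays

Lemma 1 of [1] bounds the loss of cohesion in terms of the acceleration of the DSR response itself. The next bound involves only the ideal response.

**Corollary 4 (Cohesion).** Let $f=1$ and $\beta<\beta^*$. There are $a_0,C>0$, depending only on $\beta K$ and $r$, such that for $\alpha\tau\le a_0$, every response from rest to a bounded command satisfies

$$\|E\|_{L^2}\le C\tau\|\dot z^\circ\|_{L^2}.$$

**Proof.** With $W=I-\beta K$, Eq. (1) and $K\mathbf 1=B$ give

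$$[\beta K+G_\alpha(s)W]\,E(s)=-W\mathbf 1\,G_\alpha(s)z^\circ(s).$$

The matrix $\beta K+\zeta W$ is singular only when $\zeta$ is the value $\nu$ of a mode. By Step 2 of Theorem 2, for small $a_0$ the values of $G_\alpha$ on $\operatorname{Re}s\ge0$ lie in a fixed compact set that avoids these points. The inverse is therefore uniformly bounded. The result follows from $|G_\alpha(s)|\le r\tau|s|/2$ and Plancherel's theorem. ∎

### 4.5 DSR with time-varying graphs

Now let the weights be measurable functions of time, and use $K(t)$ and $B(t)$ in (1). Each agent then needs the delayed outputs of its current neighbors.

**Assumption 3 (Joint connectivity).** There are $T,\underline w>0$ such that, for every $t$, the edges with $\int_t^{t+T}w_{ik}\ge\underline w$ contain a path from the source to each agent.

**Theorem 3 (Jointly connected networks).** Let $f=1$, let Assumption 3 hold, and let $\beta l_{ii}(t)\le1/2$ for all $i,t$. There are $\alpha_0,C>0$, depending only on $n,r,\tau,\beta,T,\underline w$, such that (1) is uniformly exponentially stable for each $\alpha\in(0,\alpha_0]$. If $z^\circ$, extended by zero to negative times, is of class $C^{r+1}$, then the response from rest satisfies

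$$\sup_t|E(t)|_\infty\le C\alpha^{-r}\sup_t|(z^\circ)^{(r+1)}(t)|.$$

In particular, a transition $z^\circ(t)=\zeta(\alpha t)$ with $\zeta^{(r+1)}$ bounded has cohesion error $O(\alpha)$.

**Proof.** The matrix $W(t)=I-\beta K(t)$ is nonnegative, has diagonal entries at least $1/2$, and satisfies $W\mathbf 1=\mathbf 1-\beta B$. Let $\mathcal H$ denote convolution with the density $g$ of a sum of $r$ independent uniform variables on $[0,\tau]$. Its transfer function is $h$.

*Step 1: a positive auxiliary system.* Consider $V=W\mathcal HV+F$ for $t\ge t_0$. Solutions of this Volterra equation are monotone in the history and in $F$.

Take $F=0$ and history $\mathbf 1$. Then $Y=\mathbf 1-V$ has zero history and solves $Y=W\mathcal HY+\beta B$, so $Y\ge0$. Put $X=\mathcal HY$, and $X_0\equiv1$ for the source. For each $k\ne i$, one has $Y_i\ge\frac12X_i+\beta w_{ik}X_k$. Iteration gives

$$X_i(t)\ge\beta\int_{t_0}^t\tilde g(t-t')\,w_{ik}(t')X_k(t')\,dt',\qquad \tilde g=\sum_{\ell\ge1}2^{1-\ell}g^{*\ell}.\tag{17}$$

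Let $T_1=2nT+r\tau$. On $[T,T_1]$, the kernel $\tilde g$ has a lower bound $g_0>0$, since $g^{*\ell}$ is continuous and positive there for large $\ell$. Put $b=\min(1,\beta g_0\underline w)$.

Suppose that the source and $\ell<n$ agents have $X_k\ge b^\ell$ on $[t_0+2\ell T,\,t_0+T_1]$. This holds for $\ell=0$. On $[t_0+2\ell T,\,t_0+(2\ell+1)T]$, Assumption 3 supplies an edge from this set to a new agent $i$. By (17), $X_i\ge b^{\ell+1}$ on $[t_0+(2\ell+2)T,\,t_0+T_1]$.

After $n$ steps, $V\le(1-b^n/2)\mathbf 1$ on a final interval of length $r\tau$. By monotonicity, the supremum norm of any history contracts by this factor in time $T_1$. Over such a period, the forcing contributes at most $e^{T_1/\tau}\sup|F|_\infty$, by Gronwall's inequality and $g\le1/\tau$. Summing over periods gives $L,\varepsilon_0>0$ such that

$$\|V\|_\varepsilon\le L\big(\|V\|_{\rm history}+\|F\|_\varepsilon\big),\qquad 0\le\varepsilon\le\varepsilon_0.\tag{18}$$

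Here $\|V\|_\varepsilon$ is the essential supremum of $e^{\varepsilon(t-t_0)}|V(t)|_\infty$ over any finite interval starting at $t_0$.

*Step 2: DSR as a perturbation.* Take $t_0$ to be $r\tau$ after the initial time, so that $\hat Z^{(r)}=\mathcal HZ^{(r)}$ for $t\ge t_0$. On the skipped interval, the unforced solution and its first $r$ derivatives are bounded by a constant times the initial data. From rest, no such shift is needed.

Put $V=(d/dt+\alpha)^rE$ and $Q=V-E^{(r)}$. Substitution in (1) gives

$$V=W\mathcal HV+W(1-\mathcal H)\big(Q-(z^\circ)^{(r)}\mathbf 1\big).\tag{19}$$

The transfer function from $V$ to $\dot Q$ is $\alpha\sum_{k=1}^r(s/(s+\alpha))^k$, and the free response is a polynomial times $e^{-\alpha t}$. For $\varepsilon\le\alpha/2$, the factor $s/(s+\alpha)$ has gain at most $3$ in $\|\cdot\|_\varepsilon$. Also,

$$|(1-\mathcal H)Q(t)|_\infty\le\frac{r\tau}{2}\operatorname*{ess\,sup}_{[t-r\tau,t]}|\dot Q|_\infty.$$

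Take $\varepsilon=\min\{\varepsilon_0,\alpha/2,(\ln2)/(r\tau)\}$. The gain from $V$ to the last term of (19) is then at most $r3^{r+1}\alpha\tau/2$. For

$$\alpha\le\alpha_0=\frac{1}{Lr3^{r+1}\tau},$$

this contribution can be absorbed in the left side of (18).

With $z^\circ=0$, it follows that $\|V\|_\varepsilon$ is bounded by a constant times the initial data, uniformly in $t_0$ and in the interval. Hence $V$ and $E,\dots,E^{(r-1)}$ decay exponentially. From rest, the same estimate with $\varepsilon=0$ gives $\|V\|_0\le Lr\tau\sup|(z^\circ)^{(r+1)}|$. Finally, $\|E\|_0\le\alpha^{-r}\|V\|_0$. ∎

## 5. Examples and discussion

The examples evaluate the formulas above with $f=1$. They are not simulations, and no proof depends on the rounded values.

### 5.1 Example with real eigenvalues

The six-agent network of [1] has distinct eigenvalues $1$, $3$ and $4$. For $r=2$,

$$\beta^*=\tfrac14\big(1+\pi^2/4\big)\approx0.867.$$

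By Corollary 2, each $\beta\in[2/3,\beta^*)$ gives stability for all $\alpha$ and $\tau$, with no filter. The results of [1] require $\beta>1$. Without a filter, every such gain is unstable for small $\alpha\tau$.

### 5.2 Example with complex eigenvalues

The complex-eigenvalue network of [1] has $d=4$. By (16), short delays are stable for $\beta\le3/8$ when $r=1$, and for $\beta\le3/10$ when $r=2$. Corollary 4 then gives an $L^2$ cohesion error $O(\tau)$ for a step command. Neither condition in (3) applies to this limit at any fixed gain.

### 5.3 Loss and recovery of stability

For $r=2$ and $\mu=1/8$, the roots are $c=\pm j\sqrt7$, so (7) holds for this mode. Evaluating (5) gives one positive band, approximately $0.366\le\omega\tau\le1.576$. The window (8) is approximately $0.454\le\alpha\tau\le4.46$, and the mode is stable on both sides of it. Thus no one-sided bound on $\alpha\tau$, such as those in (3), can be exact in general.

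### 5.4 Limitations and future work

All agents are assumed to share the relative degree and the DSR parameters, and the network delays of [2] are not included. The constant $131$ in Corollary 3 has not been optimized. Theorem 3 is only sufficient, and its constants depend on $\tau$, so it makes no claim about the limit $\tau\to0$ under switching.

## 6. Conclusions

The sufficient stability conditions of [1] were replaced by a necessary and sufficient condition for every relative degree and every positive gain. For a first-order filter or none, the first loss of stability was located by a scalar equation, apart from a boundary case. Without a filter, short delays place no lower bound on the gain, and $\beta d\le3r/(3r-1)$ suffices on every rooted digraph. Stability and cohesion of unfiltered DSR were also established for jointly connected networks, at small gains and slow response rates.
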